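# Quantum Query Complexity of Estimating the Heat Kernel of a Sparse Point Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion geometry describes a cloud of $N$ points through the powers of a random-walk matrix $P$ built from a Gaussian kernel. Nghiem, Do, Wei and Phan proposed quantum algorithms in this setting with cost polylogarithmic in $N$. We determine the speedup available when each query returns one data point. Suppose that every point has polylogarithmically many non-negligible neighbours and that $t$ is polylogarithmic. Estimating an entry of $P^t$ to constant relative accuracy, down to the equilibrium scale $1/N$, then takes $\widetilde\Theta(N)$ classical queries and $\widetilde\Theta(N^{3/4})$ quantum queries. If the kernel density is supplied with relative error at most a small multiple of $1/t$, the quantum complexity drops to $\widetilde\Theta(N^{2/3})$. The lower bounds are worst-case bounds in polylogarithmic ambient dimension. Without the sparsity assumption, one diffusion-map coordinate requires $\Omega(N)$ quantum queries in dimension $O(N)$, even with bounded densities and constant spectral gaps.

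## I. Introduction

Manifold learning often recovers intrinsic geometry by letting heat flow on the data. Distances are converted into Gaussian affinities, which are divided by a local density to give a random walk. The transition probabilities of this walk form a discrete *heat kernel*. They determine diffusion distances [2], and Varadhan's formula [3] relates their continuum limit to geodesic distance.

Nghiem, Do, Wei and Phan [1] identify the passage from raw to intrinsic distances as a central obstacle for quantum geometric data analysis. They build block-encodings of the kernel and of the density, and state polylogarithmic complexities for local dimension, curvature and diffusion maps. The last of these improves on Sornsaeng *et al.* [4]. More recently, Qian and Li [5] estimated heat-kernel matrix elements with a number of block-encoding calls inversely proportional to the additive error. A typical entry at equilibrium, however, has size $1/N$.

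We ask how many accesses to the data are needed to estimate such an entry. For sparse kernels and polylogarithmic diffusion times, we give upper and lower bounds that match up to polylogarithmic factors. The exponent depends on the density normalization. It is $3/4$ when the density is unknown, and $2/3$ when the density is supplied accurately enough.

The closest earlier results concern graphs. With neighbour lists available, the relevant algorithms include the classical bidirectional estimator of Banerjee and Lofgren [6], the $\widetilde O(N^{1/3})$ expansion tester of Ambainis, Childs and Liu [7], and quantum fast-forwarding [8]. Near-optimal lower bounds for expansion testing appear in [9]. A point cloud comes without neighbour lists, and replacing each list access by a search turns $N^{1/3}$ into $N^{5/6}$. Our setting is closer to the unordered edge lists of Gilani, Wang, Wu and Zhou [10], who obtained nearly tight bounds for cycles of fixed length. Here the paths have growing length, and an algorithm need not output any of them. To our knowledge, neither exponent was known for heat-kernel estimation.

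Section II states the problem and reviews the classical estimator. Section III presents the quantum algorithms and their optimality. Section IV compares the results with [1] and treats diffusion maps. Proofs are in the Appendices.

## II. Classical Algorithm

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^m$, scaled so that the kernel width is 1. The kernel, density and diffusion operator are

$$K_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2},\qquad q_i=\sum_jK_{ij},\qquad P_{ij}=K_{ij}/q_i ,$$

as in Appendix B of [1]. Call $j$ a *neighbour* of $i$ if $K_{ij}>N^{-5}$. The cloud is *$\Lambda$-sparse* if every point has at most $\Lambda$ neighbours.

**Definition II.1.** Fix $0<\beta\le2$ and put $\delta=N^{-\beta}$. In *heat-kernel estimation*, we are given indices $a,b$, an integer $t\ge1$, an accuracy $\epsilon\in(0,1)$, and access to a $\Lambda$-sparse cloud. With probability at least $2/3$, we must output $\tilde p$ such that

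$$|\tilde p-P^t_{ab}|\le\epsilon\,(P^t_{ab}+\delta).$$

In the *known-density* version, each point also carries a label $\hat q_i$ with

$$q_i\le\hat q_i\le\Big(1+\frac{\epsilon}{20t}\Big)q_i .\tag{II.1}$$

We may assume $t/\epsilon\le N$, since otherwise our upper bounds allow us to read every point. Set the kernel entries that are at most $N^{-5}$ to zero, and recompute $q$ and $P$. Each row of $P$ moves by at most $2N^{-4}$ in $\ell_1$, so $P^t_{ab}$ moves by $o(\epsilon\delta)$. Equation (II.1) still holds with 10 in place of 20. All heat-kernel arguments below use this truncated kernel. It satisfies $1\le q_i\le\Lambda$ and $q_iP^k_{ij}=q_jP^k_{ji}$.

The estimator of [6] propagates large values from $b$ exactly and samples the remainder from $a$. Choose an integer $r\geq 1$, and define vectors

$$f_0=\mathbf 1_b,\qquad g_k=f_k\,\mathbf 1[f_k>1/r],\qquad h_k=f_k-g_k,\qquad f_{k+1}=Pg_k .$$

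Telescoping $P^{t-k}f_k=P^{t-k-1}f_{k+1}+P^{t-k}h_k$ gives

$$P^t_{ab}=f_t(a)+\sum_{k=1}^t(P^kh_{t-k})(a),\qquad 0\le h_k\le 1/r .\tag{II.2}$$

We have $0\le f_k\le P^k\mathbf 1_b$, and reversibility gives $\|P^k\mathbf 1_b\|_1\le\Lambda$. Hence each $g_k$ has at most $\Lambda r$ nonzero entries.

The sum in (II.2) is the mean of $\sum_kh_{t-k}(Z_k)$ along a random walk $(Z_k)$ from $a$. This variable lies in $[0,t/r]$ and has variance at most $(t/r)P^t_{ab}$. By Chebyshev's inequality, averaging

$$\lceil100t/(\epsilon^2r\delta)\rceil\tag{II.3}$$

walks gives error at most $\epsilon\sqrt{\delta P^t_{ab}}\le\frac\epsilon2(P^t_{ab}+\delta)$ with probability at least $0.99$.

## III. Quantum Algorithm

Our computational model is as follows.

1. A query to $i$ returns the whole vector $\mathbf x_i$, together with $\hat q_i$ in the known-density version. Quantum queries may be made in superposition.
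2. Only queries are counted.

A pairwise distance costs $O(1)$ queries, so our lower bounds also cover distance oracles. We write $O^*$ to hide a polynomial in $\Lambda,t,1/\epsilon$ and $\log N$. A tilde hides a polynomial in $\log N$.

The first algorithm processes the classical estimator in batches. Grover search lists the neighbours of $r$ points together with $O^*(\sqrt{Nr})$ queries. Balancing $r$ against (II.3) gives $O^*(\sqrt N\,\delta^{-1/4})$.

With density labels, the weight of a path is determined by the points on it, and we can do better. We hold $r$ paths in superposition and let them grow and shrink. One query tests a point as an extension of all $r$ paths at once. We then add a weak absorption term proportional to the residuals $h_k$, and measure the resulting decay rate by phase estimation. Preparation costs $O^*(\sqrt{Nr})$ and measurement costs $O^*(\sqrt{N/\delta}/r)$. This follows the tradition of walks on stored samples [13, 14] and of their analysis by electric flows [15]. The additional ingredient is the shared query, together with a damping rule for paths that compete for the same point.

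| Problem | Classical | Quantum |
|---|---|---|
| Heat kernel, unknown density | $\widetilde\Theta(N)$ | $\widetilde\Theta(N^{3/4})$ |
| Heat kernel, known density | $\widetilde\Theta(N)$ | $\widetilde\Theta(N^{2/3})$ |
| One diffusion-map coordinate | $\Theta(N)$ | $\Theta(N)$ |

**Table I.** Worst-case query complexities. The first two rows have $\delta=1/N$, $\epsilon=1/10$, and $\Lambda,t,m$ bounded by a sufficiently large power of $\log N$. The last row allows clouds of dimension $O(N)$ that are not sparse.

**Theorem III.1 (unknown density).** *Fix $0<\beta\le2$. Heat-kernel estimation can be solved with $O^*(N^{1/2+\beta/4})$ quantum queries. For $\epsilon=1/10$ and every large $N$, there are $\Lambda,t,m\le\operatorname{polylog}N$ for which $\widetilde\Omega(N^{1/2+\beta/4})$ quantum queries are necessary.*

**Theorem III.2 (known density).** *Fix $0<\beta\le1$. Known-density heat-kernel estimation can be solved with $O^*(N^{1/2+\beta/6})$ quantum queries. For $\epsilon=1/10$ and every large $N$, there are $\Lambda,t,m\le\operatorname{polylog}N$ for which $\widetilde\Omega(N^{1/2+\beta/6})$ quantum queries and $\widetilde\Omega(N)$ classical queries are necessary. This holds even when all labels equal one number fixed in advance.*

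The first lower bound uses the fact that extra points slow the walk down. We join $a$ to $b$ by about $\delta^{-1/2}$ channels and obstruct each with a dense cluster. Heat passes if one cluster is missing, and the algorithm must detect that absence.

For the second, the cloud contains two identical, rapidly mixing sheets. Deciding whether $a$ and $b$ lie on the same sheet amounts to learning the product of two hidden signs. We show that this requires recording a path between them, even for an algorithm that outputs only one bit.

## IV. Discussion

**Classical algorithm.** Constant labels carry no information, and decreasing $\delta$ only makes the problem harder. The classical bound of Theorem III.2 therefore applies to every case of Theorem III.1. At $\delta=1/N$, the optimal speedup is a power $4/3$ without labels and a power $3/2$ with them. At $\delta=1/N^2$ without labels, there is no polynomial speedup.

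**Potential quantum advantage.** Reference [1] loads data through states such as $\sum_{ij}\|\mathbf x_i-\mathbf x_j\|\,|i,j\rangle$, suitably normalized. In our hard clouds, all distances are at most polylogarithmic, and each point is at distance at least 1 from most others. Fixed-point amplitude amplification [20] then prepares this state, or any of its rows, to error $N^{-3}$ with polylogarithmically many queries. Our quantum lower bounds thus survive, up to polylogarithmic factors, if such preparations are offered as black boxes.

The bounds do not cover free preprocessing of the whole data set, such as compiling those preparations or computing their exact normalizations. In our model that preprocessing is charged for the points it reads. We also make no claim about the single-step dimension and curvature estimator of [1].

**Application.** Up to a global normalization, the squared diffusion distance is

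$$\sum_z\frac{(P^t_{az}-P^t_{bz})^2}{q_z}=\frac{P^{2t}_{aa}}{q_a}+\frac{P^{2t}_{bb}}{q_b}-\frac{2P^{2t}_{ab}}{q_b}.$$

Each diagonal term is at least $1/(\Lambda N)$, by Cauchy–Schwarz. With $\beta=1$ and accuracy $\epsilon/\operatorname{poly}(\Lambda)$, our algorithms estimate this expression to within $\epsilon$ times the sum of the diagonal terms. In the clouds of Theorem III.2, the expression is either negligible compared with that sum or equal to it. So with sufficiently accurate density labels, the exponent $2/3$ is optimal for diffusion distances too.

Individual diffusion coordinates are harder. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the diffusion operator, and let $\phi_2$ be a unit right eigenvector for $\lambda_2$. The first nontrivial coordinate of $\mathbf x_a$ at time one is $\lambda_2\phi_2(a)$.

**Theorem IV.1.** *Estimating $|\lambda_2\phi_2(a)|$ to additive error $1/3$ requires $\Omega(N)$ quantum queries on clouds of dimension $O(N)$. This holds even if all $q_i\le3$ and both $\lambda_1-\lambda_2$ and $\lambda_2-\lambda_3$ exceed an absolute positive constant. It holds both for $P$ and for the row normalization of $K_{ij}/(q_iq_j)$ used in Appendix I of [1].*

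The polylogarithmic diffusion-map complexity stated in [1] therefore cannot hold as a query bound for general data. Its derivation contains data-dependent factors that are treated as constant in the best case. Bounded densities and constant spectral gaps do not suffice to remove that dependence.

## V. Conclusion

We have determined the quantum query exponents of heat-kernel estimation on sparse clouds at polylogarithmic times, and shown that knowing the density changes the exponent.

Several questions remain. Without labels, our bounds place the diffusion-distance problem between $N^{2/3}$ and $N^{3/4}$. We have not analysed gate counts. Finally, the hard clouds for the heat kernel are sampled unions of line segments with distant filler points. It would be interesting to obtain the same bounds for independent samples from a single smooth manifold of large volume.

## Appendix A: Standard tools and the algorithm for unknown density

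**Lemma A.1 (batch lookup).** *Given $r$ points of the cloud, all their neighbours can be listed with $O^*(\sqrt{Nr})$ queries. This can be done coherently, without garbage, to any inverse-polynomial error.*

*Proof.* At most $r\Lambda$ indices are neighbours of a given point of the batch, and $O(1)$ queries test an index. Repeated search [19] finds them all with $\widetilde O(\sqrt{Nr\Lambda})$ queries. The sorted list is a deterministic function of the input, so we can copy it and reverse the computation. ∎

**Lemma A.2 (singular value estimation [20, 21]).** *Suppose we have a block-encoding of a possibly rectangular matrix $A/\alpha$, and one copy of a unit vector $\Phi$. Let $\varsigma\ge0$ be such that $\varsigma^2$ is distributed as a measurement of $A^\dagger A$ in $\Phi$. With $O(1+\alpha/\xi)$ uses of the block-encoding and its inverse, phase estimation outputs a number $\tilde\varsigma\geq0$ that can be coupled to $\varsigma$ so that $\Pr[|\tilde\varsigma-\varsigma|\le\xi]\ge0.99$.*

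The next lemma is a variant of the surjectivity bound of [12].

**Lemma A.3 (missing label).** *Each of $M\ge2n$ slots is blank or holds a label in $[n]$. Call the list* full *if every label occurs exactly once, and* deficient *if one label is missing and the others occur once. Distinguishing these cases takes $\Omega(\sqrt{nM})$ quantum queries.*

*Proof.* Relate a full and a deficient list if they differ in one slot. A full list has $n$ relatives and a deficient list has $M-n+1$. For each list and slot, at most one relative differs there. The adversary theorem [11] gives $\Omega(\sqrt{n(M-n+1)})$. ∎

**Upper bound in Theorem III.1.** Take $r=\lceil\delta^{-1/2}\rceil$. Each step $f_{k+1}=Pg_k$ needs two batch lookups. The first finds the neighbours of the support of $g_k$, and the second finds their densities. The number of walks in (II.3) is $O^*(r)$, and one batch lookup advances all of them by a step. The total cost is $O^*(\sqrt{Nr})=O^*(N^{1/2+\beta/4})$. ∎

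## Appendix B: Quantum algorithm for known density

### 1. Reduction to a mean over paths

Put $\hat P_{ij}=K_{ij}/\hat q_i$. For $k\le t$, we have entrywise

$$(1-\epsilon/10)P^k\le\hat P^k\le P^k .\tag{B.1}$$

Let $r=\lceil\delta^{-1/3}\rceil$. Compute $f_k,h_k$ as in Section II with $\hat P$ in place of $P$. Identity (II.2) and the support bound remain valid, and the cost is $O^*(\sqrt{Nr})$.

At the same cost, run $\lceil2r\ln N\rceil$ walks of $P$ of length $t$ from $a$, and store the set $S$ of visited points. With probability at least $1-1/N$,

$$\hat P^k_{aj}\le1/r\qquad\text{for all }j\notin S,\ k\le t .\tag{B.2}$$

Assume this from now on.

A *path* is a sequence $y=(z_0=a,z_1,\dots,z_k)$, with $0\le k\le t$, in which consecutive points are neighbours. The paths form a tree whose root is $o=(a)$. Write $y^-$ for the parent of $y$, and $y'\succeq y$ if $y$ is a prefix of $y'$. Define a probability distribution and a function by

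$$\pi(y)=\frac1Z\prod_{i=1}^k\hat P_{z_{i-1}z_i},\qquad F(y)=r\,h_{t-k}(z_k)\quad(k\geq1),\qquad F(o)=0 .$$

Then $0\le F\le1$ and $(1-\epsilon/10)(t+1)\le Z\le t+1$. With $\bar F=\mathbb E_\pi F$, identity (II.2) becomes

$$\hat P^t_{ab}=f_t(a)+Z\bar F/r .\tag{B.3}$$

### 2. One query for all paths

A *configuration* $\mathbf y=(y_1,\dots,y_r)$ consists of $r$ paths. Its basis state stores the index, coordinates and label of every point on them. Put

$$\Phi(\mathbf y)=\prod_{w=1}^r\sqrt{\pi(y_w)},\qquad C(\mathbf y)=\sum_{w=1}^rF(y_w).$$

Let $\omega(y,j)=\hat P_{z_kj}$ if $y$ has length $k<t$, and $\omega(y,j)=0$ if $k=t$. Define the damping factor

$$\theta(\mathbf y,j)=\begin{cases}1,&j\in S,\\[2pt] \big(1+\sum_w\omega(y_w,j)\big)^{-1},&j\notin S.\end{cases}$$

Fix $\eta=(\epsilon/400t)^2$. We define a real matrix $A$ whose columns are indexed by configurations. If $y_w\ne o$ ends at $j$, let $\mathbf y^{-w}$ be $\mathbf y$ with that last point removed, and put $\theta_w=\theta(\mathbf y^{-w},j)$. The rows of $A$ are

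$$
\begin{aligned}
(A\psi)(w,\mathbf y)&=\sqrt{\theta_w}\,\Big[\psi(\mathbf y)-\sqrt{\omega(y_w^-,j)}\,\psi(\mathbf y^{-w})\Big]\qquad(y_w\neq o),\\
(A\psi)(0,\mathbf y)&=\sqrt{\eta\,C(\mathbf y)}\,\psi(\mathbf y).
\end{aligned}
$$

**Lemma B.1.** *The matrix $A/(4\sqrt N)$ has a block-encoding that uses $O(1)$ queries.*

*Proof.* Write $A=A_1-A_2-A_3$. Here $A_1$ contains the terms that leave the configuration unchanged, $A_2$ those that append a point of $S$, and $A_3$ those that append another point. Each row of each part has at most one nonzero entry, so the columns of each part are orthogonal. Their lengths give $\|A_1\|\le\sqrt{2r}$ and $\|A_2\|\le\sqrt r$. Both matrices are specified by stored data and need no queries.

The remaining part is

$$A_3|\mathbf y\rangle=\sum_{j\notin S}\sum_w\sqrt{\theta(\mathbf y,j)\,\omega(y_w,j)}\;|w,\ \mathbf y\text{ with }j\text{ appended to path }w\rangle .$$

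Prepare a uniform superposition over $j\in[N]$ and query $j$. Flag failure if $j\in S$. Otherwise prepare $\sum_w\sqrt{\theta(\mathbf y,j)\omega(y_w,j)}\,|w\rangle$. This vector has norm at most 1 by the choice of $\theta$, and the remaining amplitude is flagged as failure. Finally, move the record of $j$ to the end of path $w$. Given $w$, this move is reversible and leaves no garbage. This block-encodes $A_3/\sqrt N$.

A linear combination of the three block-encodings has normalization $\sqrt{2r}+\sqrt r+\sqrt N\le4\sqrt N$.

The registers can also hold records that disagree with the cloud. On those states use the same formulas, setting a column to zero if it violates the stated length bound. No nonzero entry connects a genuine configuration to such a state, so the genuine configurations form a separate block. ∎

### 3. Concentration of the singular value

Damping may reduce the spectral gap. The next lemma avoids any gap estimate by using only the average damping.

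**Lemma B.2.** *Let $E=\eta r\bar F$, and let $\varsigma$ be as in Lemma A.2. With probability at least $0.99$,*

$$|\varsigma-\sqrt E|\le\tfrac{\epsilon}{20}\sqrt E .$$

*Proof.* Write a real vector as a pointwise product $\psi=\Phi u$, and take expectations under $\pi^{\otimes r}$. Then

$$\|A\psi\|^2=\mathcal E(u)+\eta\,\mathbb E[Cu^2],\qquad \mathcal E(u)=\sum_w\mathbb E\big[\mathbf 1_{y_w\ne o}\,\theta_w\,(u(\mathbf y)-u(\mathbf y^{-w}))^2\big].$$

Taking $u=1$ shows that $\varsigma^2$ has mean $E$. If $E=0$ we are done, so assume that $c:=r\bar F>0$. We next bound the mean of $\varsigma^{-2}$.

Set $J(o)=0$, and for $y\ne o$ define $J(y)$ by

$$\pi(y)J(y)=\sum_{y'\succeq y}\pi(y')\,(F(y')-\bar F).$$

Since $\hat P$ is substochastic, the descendants of $y\neq o$, including $y$, have total mass at most $t\pi(y)$. Each path has at most $t$ nontrivial prefixes. Cauchy–Schwarz therefore gives

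$$\mathbb E_\pi J^2\le t^2\operatorname{Var}_\pi F\le t^2\bar F .$$

Telescoping $u$ along path $w$, with the other paths fixed, gives

$$\mathbb E[(F(y_w)-\bar F)u]=\mathbb E\big[\mathbf 1_{y_w\neq o}J(y_w)\,(u(\mathbf y)-u(\mathbf y^{-w}))\big].\tag{B.4}$$

If $j\notin S$, then (B.2) gives

$$\mathbb E_\pi\,\omega(y,j)=\frac1Z\sum_{k=1}^t\hat P^k_{aj}\le\frac2r .$$

The other paths are independent of $y_w$, and path $w$ contributes at most 1 to $1/\theta_w$. Hence $\mathbb E[1/\theta_w\mid y_w]\le4$ for every $y_w\neq o$. Sum (B.4) over $w$ and apply Cauchy–Schwarz with weights $\theta_w$:

$$|\mathbb E[(C-c)u]|\le\sqrt{4t^2c\;\mathcal E(u)} .$$

Also $|\mathbb E[Cu]|\le\sqrt{c\,\mathbb E[Cu^2]}$. Since $c\,\mathbb Eu=\mathbb E[Cu]-\mathbb E[(C-c)u]$, another application of Cauchy–Schwarz yields

$$\langle\Phi,\psi\rangle^2=(\mathbb Eu)^2\le\frac{1+4t^2\eta}{E}\,\|A\psi\|^2 .$$

Thus $\Phi\perp\ker A$. Taking $\psi=(A^\dagger A)^+\Phi$ shows that $\varsigma^{-2}$ has mean at most $(1+4t^2\eta)/E$. For $x=\varsigma/\sqrt E$, it follows that

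$$\mathbb E(x-1)^2\le\mathbb E(x-1/x)^2\le4t^2\eta .$$

By Markov's inequality, $|x-1|\le20t\sqrt\eta=\epsilon/20$ with probability at least $0.99$. ∎

### 4. State preparation and complexity analysis

To prepare one path, choose $k\in\{0,\dots,t\}$ in uniform superposition and perform $k$ extension rounds. In each round, look up the neighbours of the endpoint $z$, append $j$ with amplitude $\hat P_{zj}^{1/2}$, and flag the remaining amplitude as failure. Then erase the neighbour list by a second lookup. At the end erase $k$, which on the successful branch is the length of the path.

The successful branch is $\sqrt{Z/(t+1)}\sum_y\sqrt{\pi(y)}|y\rangle$. Fixed-point amplitude amplification [20] produces the normalized state to error $N^{-2}$ in $O(\log N)$ repetitions. Run $r$ copies in lockstep, using Lemma A.1 for each round of lookups. This prepares $\Phi$ to error $o(1)$ with $O^*(\sqrt{Nr})$ queries.

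Apply Lemma A.2 with $\xi=\frac\epsilon{20}\,r\sqrt{\eta\delta/(t+1)}$, and put

$$R=\frac{(t+1)\bar F}{r},\qquad \tilde R=\frac{(t+1)\tilde\varsigma^2}{\eta r^2}.$$

With probability at least $0.98-o(1)$, Lemma B.2 gives

$$|\tilde R^{1/2}-R^{1/2}|\le\tfrac\epsilon{20}(\sqrt R+\sqrt\delta),$$

and hence $|\tilde R-R|\le\frac\epsilon4(R+\delta)$. By (B.1) and (B.3), $f_t(a)+R$ is within $\frac\epsilon9P^t_{ab}$ of $P^t_{ab}$. The output $f_t(a)+\tilde R$ therefore has error at most $\frac\epsilon2(P^t_{ab}+\delta)$. The number of queries is

$$O^*\Big(\sqrt{Nr}+\frac{\sqrt N}{r\sqrt\delta}\Big)=O^*(N^{1/2+\beta/6}).$$

This proves the upper bound in Theorem III.2. ∎

## Appendix C: Point clouds from graphs

In Appendices C–E, $N$ is large and

$$L=12\lceil\ln N\rceil^2,\qquad\kappa=L^{-10},\qquad s=\sqrt{\ln(1/\kappa)} .$$

Let $H$ be a loopless graph with degrees at most $3\Delta$. We use either $\Delta=1$ with $H$ simple, or $\Delta=\kappa^{-3}$ with edge multiplicities at most two. Take orthonormal vectors $\mathbf u_v,\mathbf u_e$ for its vertices and edges. An edge $e=vv'$ contributes the $L+1$ points

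$$\mathbf x_{e,k}=\frac s{\sqrt2}\big[(L-k)\mathbf u_v+k\,\mathbf u_{v'}\big]+\sqrt{\tfrac12\ln(\Delta/\kappa)}\;\mathbf u_e,\qquad0\le k\le L .\tag{C.1}$$

For points at positions $k,k'$, counted from a common vertex when there is one, the kernel is as follows.

| Edges | Kernel entry |
|---|---|
| equal | $\kappa^{(k-k')^2}$ |
| distinct and parallel | $(\kappa/\Delta)\,\kappa^{(k-k')^2}$ |
| sharing exactly one vertex | $(\kappa/\Delta)\,\kappa^{k^2-kk'+k'^2}$ |
| disjoint | at most $\kappa^{L^2/2}$ |

Define the *skeleton* $B$ to have weight 1 between consecutive points of an edge, and weight $1/\Delta$ between endpoints of different edges at the same vertex. Since $k^2-kk'+k'^2\ge\max(k,k')$, summing the table gives

$$K=I+\kappa B+K',\qquad K'\ge0\text{ entrywise, with row sums }O(\kappa^2).\tag{C.2}$$

Truncation affects only $K'$. Consequently each row of $P$ is within $O(\kappa^2)$, in $\ell_1$, of the corresponding row of the *ideal walk*. That walk moves from $x$ to $y\neq x$ with probability $\kappa B_{xy}$ and otherwise stays put.

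The input will be divided into *slots*, each a block of points determined by one symbol. Two slot queries simulate one point query. A *remote* group of filler points lies in its own coordinate subspace, shifted by $L$ along one more private axis. It has no neighbours outside itself.

**Reducing the dimension.** In each construction, all possible points belong to a fixed set of size at most $N^4$. The Johnson–Lindenstrauss lemma [22] gives one map into dimension $O(\kappa^{-6}\log N)$ that preserves their squared distances within a factor $1\pm\kappa^3$.

Kernel entries above $N^{-6}$ then change by a factor $1+O(\kappa^3\log N)$, and the others remain below $N^{-5}$. Densities change by a factor $1+o(\kappa^2)$. For $t\le\kappa^{-2}$, entries of $P^t$ change by a factor $1+o(1)$, apart from an additive $O(tN^{-4})$. Points on disjoint edges remain non-neighbours. Both lower bounds therefore transfer to polylogarithmic dimension. Rounding coordinates to $O(\log N)$ bits is harmless for the same reason.

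## Appendix D: Lower bound for unknown density

Put $t_0=L^5/\kappa$, and let $n$ be the largest power of two with $72n^2t_0^2\le N^\beta$. Take two complete binary trees with $n$ leaves each. Join corresponding leaves by edges, called *channels*, and attach a pendant edge to each root. Apply (C.1) with $\Delta=1$. Let $a$ and $b$ be the free ends of the pendant edges. These $O(nL)=o(N)$ points are the same in every input.

Call a channel position $k$ *heavy* if it is even and $L/3\le k\le2L/3$. There are $\ell\ge L/6$ heavy positions. A *plug* for a channel consists of $1/\kappa$ extra copies of each of its heavy points.

Add $M=\lfloor N\kappa/(2\ell)\rfloor\ge2n$ slots of $\ell/\kappa$ points each. A slot with label $c$ holds a plug for channel $c$. A blank slot holds a remote group of coincident points. Fill up to $N$ with remote single points. For the full and deficient lists of Lemma A.3, the cloud is $O(L/\kappa)$-sparse.

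**Lemma D.1.** *If the list is full, then $P^t_{ab}=N^{-\omega(1)}$ for all $t\le\kappa^{-2}$.*

*Proof.* Define a height that is 0 on the tree of $a$ and $\ell$ on the tree of $b$. At channel position $k$, let it be the number of heavy positions smaller than $k$. By the table in Appendix C, neighbours on different edges have equal heights.

Within a channel, a move by one position raises the height only if it starts at a heavy position. The density there is at least $1/\kappa$, and the destination is not heavy, so this move has probability at most $\kappa^2$. A move forward by $j\ge2$ positions has probability at most $2\kappa^{j^2-1}$ and raises the height by at most $j$.

Thus $\varphi=2^{\text{height}}$ satisfies $P\varphi\le(1+2\kappa^2)\varphi$. It follows that $P^t_{ab}\le e^22^{-\ell}$. ∎

**Lemma D.2.** *There is a time $t\le2t_0$ such that $P^t_{ab}\ge\delta$ for every deficient list.*

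*Proof.* Let $c$ be the unplugged channel and $z$ its midpoint. Start at $a$ and stop on first reaching a channel position at least $L/4$. Before stopping, the walk is never adjacent to a plug.

For the ideal walk, the distance from $a$ in the skeleton increases with probability at least $\kappa$ and decreases with probability at most $\kappa$. The stopping level is at most $L^2$, so the expected stopping time is at most $L^4/\kappa$. Coupling the two walks for $t_0$ steps fails with probability $O(t_0\kappa^2)=o(1)$.

Hence, with probability at least $1/2$, the true walk stops by time $t_0/2$ exactly at position $L/4$. The stopped walk does not depend on the plugs, so its law is invariant under tree automorphisms. It therefore stops in this way in channel $c$ with probability at least $1/(2n)$.

From there, the ideal walk reaches position $L/2$ before position 0 with probability $1/2$, and its expected exit time is at most $L^2/\kappa$. By the same coupling, the true walk reaches $z$ within $t_0/2$ further steps with probability at least $1/3$.

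Thus $P^{t_1}_{az}\ge1/(6nt_0)$ for some $t_1\le t_0$. Exchanging the two trees is a symmetry, so $P^{t_1}_{bz}=P^{t_1}_{az}$. Reversibility and $q_z\le2$ give

$$P^{2t_1}_{ab}\ge P^{t_1}_{az}P^{t_1}_{zb}\ge\frac1{72n^2t_0^2}\ge\delta .$$

All deficient lists give isomorphic walks, so one value of $t_1$ serves them all. ∎

Since $2t_0\le\kappa^{-2}$, an estimate with $\epsilon=1/10$ distinguishes full from deficient lists. Lemma A.3 gives $\Omega(\sqrt{nM})=\widetilde\Omega(N^{1/2+\beta/4})$ queries. This completes the proof of Theorem III.1. ∎

## Appendix E: Lower bound for known density

### 1. Learning the product of two hidden signs

**Lemma E.1.** *Let $\sigma\in\{\pm1\}^n$ be uniform. Each of any number of slots is independently blank with probability $1-p$. Otherwise it holds a uniform pair $\{v,v'\}\subseteq[n]$ together with $\sigma_v\sigma_{v'}$. Guessing $\sigma_1\sigma_2$ with probability at least $0.6$ requires*

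$$T=\Omega\big(p^{-1/2}(n/\log n)^{2/3}\big)$$

*quantum queries.*

We use Zhandry's recording method [16, 18]. The square-root recursion below is modelled on the multicollision bound of Liu and Zhandry [17]. We apply it to components of doubling sizes, and then use a parity invariant to handle the decision problem.

*Proof.* Purify the input. Each slot register starts in

$$|\mu\rangle=\sqrt{1-p}\,|\circ\rangle+\sqrt p\,|\nu\rangle,$$

where $\circ$ is the blank and $|\nu\rangle$ is the uniform superposition of pairs. Write the sign register in the character basis $|\chi\rangle$, with $\chi\subseteq[n]$. It starts at $\chi=\varnothing$. Multiplication by $\sigma_v\sigma_{v'}$ toggles the membership of $v$ and $v'$ in $\chi$.

After a Hadamard transform on the answer bit for the sign, a query $O$ has a simple form. It adds the content of the queried slot to an answer register and, controlled on that bit, toggles the two ends of the pair in the slot. A blank toggles nothing.

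Let $U$ be the rotation of $\operatorname{span}(|\circ\rangle,|\nu\rangle)$ that takes $|\mu\rangle$ to $|\circ\rangle$, extended by the identity. Then $\|U-I\|\le2\sqrt p$. Change basis by $U$ on every slot. All slots now start blank, and a query to slot $i$ becomes $U_iOU_i^{-1}$.

View a basis state of the slots as a multigraph $D$ on $[n]$. Only the $2T$ rotation steps $U_i^{\pm1}$ change $D$. If $\xi$ is a real diagonal operator on one slot with $\xi(\circ)=0$, then

$$\|[\xi,U^{\pm1}]\|\le4\sqrt p\;\|\xi|\nu\rangle\| ,\tag{E.1}$$

because $U-I$ is supported on the plane above.

*Components stay small.* Let $G_j(D)$ count the vertices in components of size at least $2^j$. Let $g_j$ be the maximum of $\|G_j\psi\|$ over the states $\psi$ occurring in the run. Then $g_0=n$, and $G_j$ is initially zero for $j\ge1$.

Consider a rotation step. Fix the queried slot and the graph $D'$ formed by the other slots. On this subspace, $G_j=G_j(D')+\xi$, where $\xi(\circ)=0$ and $0\le\xi\le2^{j+1}$. Moreover, $\xi(e)=0$ unless $e$ meets a component of $D'$ of size at least $2^{j-1}$. The fraction of such pairs $e$ is at most $2G_{j-1}(D')/n$.

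These subspaces are orthogonal, and $G_{j-1}(D')\le G_{j-1}(D)$. By (E.1), the step increases $\|G_j\psi\|$ by at most

$$12\cdot2^j\sqrt{p/n}\;\|G_{j-1}^{1/2}\psi\|\le12\cdot2^j\sqrt{p\,g_{j-1}/n}.$$

Put $\rho=1+576pT^2/n$. Summing over the rotation steps gives $g_j\le2^j\sqrt{\rho\,g_{j-1}}$. By induction,

$$g_j\le4^j\rho\,n^{2^{-j}} .$$

Choose $j$ with $\log_2n\le2^j<2\log_2n$. The size $\Gamma(D)$ of the largest component is at most $2^j+G_j(D)$. Hence, throughout the run,

$$\|\Gamma\psi\|\le10\rho\log_2^2n .\tag{E.2}$$

*Parity is nearly conserved.* Call $(D,\chi)$ *good* if vertices 1 and 2 lie in different components of $D$ and every component contains an even number of elements of $\chi$. The initial state is good. The algorithm's own gates preserve goodness. So does $O$, which only toggles the two ends of an edge of $D$.

For a rotation step, fix the queried slot, $D'$ and $\chi$. There are two cases.

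- If $(D',\chi)$ is good, adding $e$ makes it bad only when $e$ joins the components of 1 and 2.
- If $(D',\chi)$ is bad, adding $e$ makes it good only when there are exactly two odd components and $e$ joins them.

In either case, at most $\Gamma(D')^2$ pairs change the status. Apply (E.1) to the change in the indicator of goodness, using $\binom n2\ge n^2/4$ and $\Gamma(D')\le\Gamma(D)$. The norm of the bad part grows by at most $8\sqrt p\,\|\Gamma\psi\|/n$. By (E.2), the final state satisfies

$$\|\psi_{\rm bad}\|\le160\,T\sqrt p\;\rho\,\frac{\log_2^2n}{n}.$$

*The guess has small bias.* Let $Y$ be the algorithm's $\pm1$ output observable. Multiplication by $\sigma_1\sigma_2$ sends good basis states to bad ones, while $Y$ preserves goodness. Therefore

$$|\langle\psi|\,Y\sigma_1\sigma_2\,|\psi\rangle|\le2\|\psi_{\rm bad}\| .$$

Success probability $0.6$ makes the left side at least $0.2$. With $T'=T\sqrt p$, this forces $(T'/n+T'^3/n^2)\log^2n=\Omega(1)$, which proves the lemma. ∎

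### 2. A cloud of nearly constant density

Set

$$\Delta=\kappa^{-3},\quad n=\Big\lfloor\frac{N^\beta}{\Delta L^2}\Big\rfloor,\quad M=\Big\lfloor\frac{N-2}{2L+2}\Big\rfloor-1,\quad p=\frac{n\Delta}{2M}<1,\quad t=\frac{L^3}\kappa .$$

Draw $M$ slots as in Lemma E.1, and let $H_0$ be the multigraph formed by their pairs. With probability $1-o(1)$:

1. every degree is within $\kappa\Delta$ of $\Delta$;
2. no pair occurs three times;
3. every set $V$ of at most $n/2$ vertices has at least $\Delta|V|/4$ boundary edges.

Indeed, Chernoff and union bounds give failure probabilities at most $2ne^{-1/(3\kappa)}$, $O(\Delta^3/n)$ and $\sum_{k\ge1}n^ke^{-\Delta k/16}$, respectively. Assume these properties in the geometric analysis.

Build $H$ on $[n]\times\{\pm1\}$. A slot $i$ holding $v<v'$ and the sign $\zeta=\sigma_v\sigma_{v'}$ contributes the two edges from $(v,\tau)$ to $(v',\zeta\tau)$, for $\tau=\pm1$. Realize them by (C.1), indexing the edge vectors by $(i,\tau)$. The $2L+2$ points of a slot then depend only on its content. The graph $H$ consists of two copies of $H_0$, called *sheets*, distinguished by the value of $\tau\sigma_v$.

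A blank slot is a remote regular simplex whose side length gives each of its points density $1+2\kappa$. The leftover points form one more such simplex. Finally, put

$$\mathbf x_a=\frac{sL}{\sqrt2}\,\mathbf u_{(1,+)}+\sqrt{\tfrac12\ln(\Delta/\kappa)-\ln2}\;\mathbf u_a ,$$

where $\mathbf u_a$ is a new axis. Define $\mathbf x_b$ in the same way at $(2,+)$. Equation (C.2) continues to hold if we join $a$ and $b$ to the endpoints at their respective vertices with skeleton weight $2/\Delta$.

The cloud is $O(\Delta L)$-sparse. Every row of the skeleton sums to $2+O(\kappa)$, so every density is $1+2\kappa+O(\kappa^2)$. Since $t\kappa^2=o(1)$, the common label $\hat q=1+2\kappa+C_0\kappa^2$ satisfies (II.1) for a suitable absolute constant $C_0$.

### 3. Mixing and conclusion

Let $f$ be a function on the points of one sheet, including $a$ or $b$ if attached to it. Let

$$\mathcal D=\sum_{x<y}B_{xy}(f_x-f_y)^2,$$

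and let $\bar f_v$ be the average of $f$ over the endpoints at $v$. For $e=vv'$, put

$$\mathcal D_e=(\bar f_v-f_{e,0})^2+\sum_{k<L}(f_{e,k}-f_{e,k+1})^2+(f_{e,L}-\bar f_{v'})^2 .$$

The endpoints at $v$ contribute $(\deg v/\Delta)\sum_x(f_x-\bar f_v)^2$ to $\mathcal D$, so $\sum_e\mathcal D_e\le2\mathcal D$. By Cauchy–Schwarz, both $(\bar f_v-\bar f_{v'})^2$ and $(f_{e,k}-\bar f_v)^2$ are at most $(L+2)\mathcal D_e$. If $a$ is present, then $(f_a-\bar f_1)^2\le\mathcal D$, and similarly for $b$.

Properties 1 and 3 and Cheeger's inequality for $H_0$ give a number $c$ with

$$\Delta\sum_v(\bar f_v-c)^2=O\Big(\sum_{e=vv'}(\bar f_v-\bar f_{v'})^2\Big)=O(L\mathcal D).$$

Combining these estimates yields $\sum_x(f_x-c)^2=O(L^2\mathcal D)$. Since $K\ge\kappa B$ entrywise and $q\le2$, the walk on a sheet has spectral gap $\Omega(\kappa/L^2)$. It stays put with probability at least $1/2$, so its eigenvalues are nonnegative. After $t$ steps, every transition probability is within $e^{-\Omega(L)}=N^{-\omega(1)}$ of equilibrium.

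A sheet has at most $n\Delta L\le N^\beta/L$ points. Hence $P^t_{ab}\ge\delta$ if $\sigma_1=\sigma_2$, and $P^t_{ab}=0$ otherwise. An estimator with $\epsilon=1/10$ guesses $\sigma_1\sigma_2$ with probability at least $2/3-o(1)$. By Lemma E.1, its number of quantum queries is

$$\widetilde\Omega\big(\sqrt{N/n}\;n^{2/3}\big)=\widetilde\Omega(N^{1/2+\beta/6}).$$

A classical algorithm that reads at most $M/(100\Delta)$ slots sees a pair containing vertex 1 with probability at most $1/100$. If it sees none, its view is independent of $\sigma_1\sigma_2$. It therefore needs $\Omega(M/\Delta)=\widetilde\Omega(N)$ queries. This completes the proof of Theorem III.2. ∎

## Appendix F: Lower bound for the diffusion map

We prove Theorem IV.1, using the untruncated kernel. Let $P$ be the row normalization of $K_{xy}/(q_xq_y)^\alpha$, where $\alpha\in\{0,1\}$.

A point of *weight* $g\in(0,1]$ in *cell* $c$ is $\sqrt{\frac12\ln N-\ln g}\;\mathbf u_c$, where the vectors $\mathbf u_c$ are orthonormal. Points of weights $g,g'$ in different cells have kernel entry $gg'/N$. For fixed weights, points in the same cell have kernel entry $1-o(1)$.

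Fix a small constant $\gamma>0$ and let $n=\lfloor(N-1)/3\rfloor$. Put an *anchor* of weight $\gamma$ in each of the cells $1,\dots,n$. Give $a$ weight $2\gamma$ and a cell of its own. The remaining $N-n-1\ge2n$ points have weight 1 and serve as the slots of Lemma A.3. A slot with label $c$ lies in cell $c$, and a blank slot lies in a private cell. Each cell holds at most two points, so $1\le q_x\le3$.

Write $K=K_0+gg^{\mathsf T}/N$, where $g$ is the vector of weights and $K_0$ is block diagonal over the cells. Then

$$P_{xy}=\frac{K_{xy}\,q_y^{-\alpha}}{\mu_x+g_xh},\qquad\mu_x=\sum_y(K_0)_{xy}q_y^{-\alpha}\le2,\qquad h=\frac1N\sum_yg_yq_y^{-\alpha}\in[\tfrac15,1].$$

Let $P_0$ be the part of $P$ coming from $K_0$. It is nonnegative and substochastic, with two kinds of blocks.

- A lone point of weight $g\in\{\gamma,2\gamma\}$ has $\mu_x=1-O(\gamma)$. Its eigenvalue is $1-gh(1+O(\gamma))$.
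- In every other block, the row of the point of weight 1 sums to at most $10/11$. An anchor in that block moves to this point with probability at least $1/12$. The rows of $P_0^2$ on the block therefore sum to at most $1-1/132$, so its spectral radius is at most $1-1/264$.

Conjugation by a diagonal matrix of bounded condition number turns $P$ into a symmetric matrix $S_0+vv^{\mathsf T}$. Here $S_0$ is the conjugate of $P_0$, and every entry of $v$ is $O(N^{-1/2})$.

Set to zero the entries of $v$ at the one or two lone points of the first kind. This changes the matrix by $O(N^{-1/2})$ in norm and decouples those points. By rank-one interlacing, the remaining block has at most one eigenvalue above $1-1/264$. Since $P$ has eigenvalue 1, that eigenvalue is $1+O(N^{-1/2})$.

For sufficiently small $\gamma$, Weyl's inequality now gives the following, up to errors $O(\gamma^2)+o(1)$ in the eigenvalues.

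| List | $\lambda_2$ | $\lambda_3$ | Point carrying $\lambda_2$ |
|---|---|---|---|
| full | $1-2\gamma h$ | at most $1-1/264$ | $a$ |
| deficient | $1-\gamma h$ | $1-2\gamma h$ | the lone anchor |

In both cases the gaps on either side of $\lambda_2$ are at least $\gamma/10$. By the Davis–Kahan theorem, $\phi_2$ is within $O(N^{-1/2})$ of the indicator of the listed point, up to sign.

Thus $|\lambda_2\phi_2(a)|\ge0.9$ for a full list, and it is $o(1)$ for a deficient list. An estimate with additive error $1/3$ distinguishes them. Lemma A.3 gives the bound $\Omega(N)$. ∎
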